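# Distributed Adaptive Gaussian Mean Estimation with Corrupted Transcripts: Infinitely Many Breakdown Points Without Interaction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each of $m$ machines observes one $N(\theta,\sigma^2)$ variable, where $\theta\in[0,1]$ and $\sigma\in[\sigma_0,1]$ are unknown. An adversary who knows the protocol may alter a fraction $\varepsilon$ of the transcripts as they are sent. We study the minimax error $R$ for $\theta$, measured in units of $\sigma$.

For non-interactive one-bit protocols there are infinitely many critical fractions $\varepsilon_n=\frac14,\frac16,\frac{13}{96},\frac7{60},\dots$, the mean absolute deviations of an average of $n$ uniform variables on $[0,1]$. For fixed $\varepsilon\in(\varepsilon_{n+1},\varepsilon_n)$ and $m\ge C_\varepsilon\log(1/\sigma_0)$, we prove that $R\asymp\sigma_0^{-1/(n+1)}$, whereas a sequential one-bit protocol keeps $R$ bounded. The same type of law holds for every finite alphabet, and we find the exact asymptotics of its critical fractions. For non-interactive $b$-bit protocols, with $\varepsilon$ below a universal constant and $m\ge C\varepsilon^{-2}\log(1/(\varepsilon\sigma_0))$, we prove that $\log(1+R^2)\asymp\varepsilon^2(1+b^{-1}\log(1/\sigma_0))$ with universal constants.

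*MSC subject classifications:* Primary 62F35; secondary 62B10, 62C20, 60G42.

*Keywords and phrases:* Adaptive estimation, breakdown point, communication constraints, interaction, maximal variation of martingales, minimax lower bound.

## 1. Introduction

A machine that must compress an observation without knowing the noise level cannot tell which of its digits matter. Cai and Wei (2022) quantified this difficulty for the Gaussian mean. Suppose that $\sigma$ is only known to be at least $\sigma_0$, and put $J=\log_2(1/\sigma_0)$. They showed that attaining the centralized rate takes order $mJ$ bits without interaction and order $m+J$ bits with it.

Their lower bound rests on an inequality in total variation (their Lemmas 3 and 9). Roughly, on average over the $J$ dyadic noise levels, shifting the mean by one standard deviation moves the law of a $b$-bit transcript by at most order $\sqrt{b/J}$. They use this as a step towards a bound on Hellinger distance. However, total variation has a meaning of its own: it counts the transcripts that must be forged to make two means indistinguishable.

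We therefore ask how far adaptive estimation can be protected against forged transcripts. We show that the order $\sqrt{b/J}$ is attained, and we solve the extremal problem that governs larger shifts, exactly so in the one-bit case. Under corruption, the logarithmic advantage of interaction becomes a power of $1/\sigma_0$, and adding machines does not reduce it.

### 1.1. Distributed protocols and corrupted transcripts

Machine $i$ observes $X_i$ and produces a transcript $Z_i$ in an alphabet of size $K\ge2$. The case $K=2^b$ corresponds to $b$ bits. Machines may randomize privately. We consider two classes of protocols.

- **Independent protocol.** The law of $Z_i$ given $X_i=x$ is $\Pi_i(x)$. The encoders $\Pi_1,\dots,\Pi_m$ are fixed in advance and may differ.
- **Sequential protocol.** The encoder of machine $i$ may also depend on the transcripts already posted.

The adversary knows the protocol and the parameters. It sees $X_i$ and $Z_i$ when they are produced, but not the future observations. It then posts a symbol $\tilde Z_i$, subject to $\#\{i:\tilde Z_i\ne Z_i\}\le\varepsilon m$. The central machine computes $\hat\theta$ from the posted symbols. The designer of the protocol knows $\varepsilon\in(0,1)$ and $\sigma_0$.

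### 1.2. Main results and our contribution

Our main result is a staircase law for independent protocols. There is a sequence $\varepsilon_n(K)\downarrow0$ such that, for fixed $\varepsilon$ strictly between $\varepsilon_{n+1}(K)$ and $\varepsilon_n(K)$, and for $m\ge C_{\varepsilon,K}J$, the minimax error is of order
$$\sigma\cdot\sigma_0^{-1/(n+1)}.$$
The exponent is therefore locally constant in $\varepsilon$ and jumps between unit fractions. For one bit,
$$\varepsilon_n(2)=\mathbb E\left|\frac{U_1+\dots+U_n}{n}-\frac12\right|,$$
where the $U_k$ are independent and uniform on $[0,1]$. An optimal encoder assigns random labels to the observation at $n$ resolutions and reports whether their average exceeds $1/2$. For each fixed $K$ we also compute $\lim_n\sqrt n\,\varepsilon_n(K)$.

Our second result allows $\varepsilon$ and $b$ to vary with $\sigma_0$. For small $\varepsilon$ and $m\ge C\varepsilon^{-2}\log(1/(\varepsilon\sigma_0))$, the minimax error is of order $\sigma\varepsilon\sqrt{1+J/b}$ until $\varepsilon$ reaches order $\sqrt{b/J}$. Beyond that point it grows exponentially in $\varepsilon^2J/b$.

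Finally, for fixed $\varepsilon<1/4$ and $m\ge C_\varepsilon J$, one bit per machine gives error $O(\sigma)$ if either $\sigma$ is known or the protocol is sequential.

### 1.3. Related literature

The closest work is Cai and Wei (2022). Other work without corruption includes Kipnis and Duchi (2022) on one-bit location estimation, and Kumar and Vatedka (2025), who allow an unknown variance and separate the two classes of protocols by their asymptotic constants for certain noise laws. Lau and Scarlett (2026a) adapt to an unknown scale sequentially. When a moment bound is given, interaction is unnecessary for the minimax rate; see Miao (2026) and Lau and Scarlett (2026b).

Abdalla and Chen (2026) study quantized mean estimation under adversarial corruption. Their one-bit construction uses a known interval that contains most of the data. Cheu, Smith and Ullman (2021) and Acharya, Sun and Zhang (2021) showed that privacy and communication constraints amplify the effect of forged messages on large domains. In our problem the data are scalar, and the amplification comes from a nuisance parameter. To our knowledge, neither the polynomial cost of adaptation nor the staircase has been identified before.

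Our extremal problem is related to the maximal variation of bounded martingales (Mertens and Zamir, 1977; Neyman, 2013). The duality that we use to bound it comes from De Meyer (1998). Sums of uniform variables arise through the same duality in the trading game of De Meyer and Moussa Saley (2003). Other borrowed tools are credited where they are used.

### 1.4. Organization of the paper

Section 2 defines the minimax error and evaluates the critical fractions. Section 3 treats independent protocols, and Section 4 treats sequential protocols. Section 5 lists open questions, and Section 6 contains the proofs.

### 1.5. Notation and definitions

Throughout, $0<\sigma_0\le1/2$, $\log$ has base 2, and $J=\log(1/\sigma_0)$. The standard normal density and distribution function are $\varphi$ and $\Phi$, and $\psi(p)=\varphi(\Phi^{-1}(p))$. The set of probability vectors on $K$ symbols is $\mathcal S_K$, and $\mathrm{TV}(p,p')=\frac12\|p-p'\|_1$. An encoder is a measurable map $\mathbb R\to\mathcal S_K$. The constants $c,C>0$ are universal unless a dependence is stated.

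## 2. Problem Formulation

The $X_i$ are i.i.d. with law $P_a=N(\theta,\sigma^2)$, where $a=(\theta,\sigma)\in\Theta=[0,1]\times[\sigma_0,1]$. A protocol has *relative error* $r$ if
$$\mathbb P_a\big(|\hat\theta-\theta|\le r\sigma\big)\ge0.9$$
for every $a\in\Theta$ and every adversary. Let $R_{ind}$ and $R_{seq}$ be the infima of such $r$ over the two classes of protocols. They depend on $(\sigma_0,m,K,\varepsilon)$.

For an independent protocol, put
$$p_i(a)=\int\Pi_i\,dP_a,\qquad D(a,a')=\frac1m\sum_{i=1}^m\mathrm{TV}\big(p_i(a),p_i(a')\big).$$
These quantities are defined for every real mean and positive variance.

We now define the critical fractions. Let $U_0,\dots,U_n,U'$ be independent and uniform on $[0,1]$. For a measurable $f:[0,1]^{n+1}\to\mathcal S_K$, let $f_k(U_0,\dots,U_k)$ be the conditional expectation of $f(U_0,\dots,U_n)$ given $U_0,\dots,U_k$. Set
$$g_k(f)=\mathbb E\,\mathrm{TV}\big(f_k(U_0,\dots,U_{k-1},U_k),\ f_k(U_0,\dots,U_{k-1},U')\big),$$
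$$\varepsilon_n(K)=\frac12\sup_f\min_{1\le k\le n}g_k(f),\qquad n\ge1.\tag{1}$$
Thus $g_k$ is the mean distance between two conditionally independent outcomes of the $k$-th step of a martingale. Discarding the last step shows that $\varepsilon_n(K)$ is nonincreasing in $n$. We put $\varepsilon_0(K)=1$.

**Theorem 1.** *Let $S_n$ be a sum of $n$ independent uniform variables on $[-1,1]$.*

*(a) For all $K\ge2$ and $n\ge1$,*
$$\varepsilon_n(K)\le\frac1{2n}\min_{\lambda\in\mathbb R}\big\{\lambda+K\,\mathbb E(S_n-\lambda)_+\big\}\qquad\text{and}\qquad\varepsilon_n(K)\le\sqrt{\frac{\ln K}{6n}}.$$

*(b) For all $n\ge1$, $\varepsilon_n(2)=\mathbb E|S_n|/(2n)$. This sequence is strictly decreasing.*

*(c) For fixed $K$, $\varepsilon_n(K)\sim K\psi(1/K)/\sqrt{12n}$ as $n\to\infty$.*

The Irwin–Hall formula makes (b) explicit:
$$\varepsilon_n(2)=\frac{2}{n\,(n+1)!}\sum_{0\le j\le n/2}(-1)^j\binom nj\Big(\frac n2-j\Big)^{n+1}.$$

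## 3. Optimal Robust Adaptation under the Independent Protocols

### 3.1. Lower bound analysis

**Theorem 2.** *(a) Fix $K\ge2$, $n\ge1$ and $\varepsilon>\varepsilon_n(K)$. There are $c,C>0$, depending only on $(K,n,\varepsilon)$, such that for $m\ge C$,*
$$R_{ind}\ge c\,\sigma_0^{-1/n}.$$

*(b) Let $K=2^b$. For all $m\ge1$ and $\varepsilon\in(0,1)$,*
$$\log(1+R_{ind}^2)\ge c\,\varepsilon^2\Big(1+\frac Jb\Big).$$

The proof lets the mean follow a Gaussian random walk while the noise variance decreases by the variance of each step. The law of a transcript is then a martingale. By (1), one of its steps must leave two distant means close in the distance $D$. The next lemma, a form of the classical two-point argument of robust statistics (Donoho and Liu, 1988), turns such a pair into an attack.

**Lemma 1.** *Suppose that $a=(\theta,\sigma)$ and $a'=(\theta',\sigma)$ lie in $\Theta$, and that an independent protocol satisfies*
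$$D(a,a')\le\max\{\varepsilon/2,\ 2\varepsilon-2/\sqrt m\}.$$
*Then its relative error is at least $|\theta-\theta'|/(2\sigma)$. Moreover, every protocol in either class has relative error at least $\varepsilon/2$, even if $\sigma$ is known.*

**Remark 1.** With budget $2\varepsilon$, the attack on an independent protocol works even if the machines must be captured before the data are drawn. Write $p=p_i(a)$, $p'=p_i(a')$ and $\tau=\mathrm{TV}(p,p')$. Under $a$, capture machine $i$ with probability $\tau/(1+\tau)$ and post a draw from $(p'-p)_+/\tau$. Act symmetrically under $a'$. In both cases the posted symbol has law $\max(p,p')/(1+\tau)$, and the proof of Lemma 1 applies.

### 3.2. Optimal estimators under the independent protocols

We use two encoders. The second relies on the following consequence of Krivine's (1977) proof of Grothendieck's inequality.

**Lemma 2.** *Let $\phi$ be a continuous map from $\mathbb R$ to the unit sphere of a separable real Hilbert space. There is a random measurable function $\chi:\mathbb R\to\{\pm1\}$ such that, for all probability measures $P,P'$,*
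$$\mathbb E\Big|\int\chi\,d(P-P')\Big|\ge\frac12\Big\|\int\phi\,d(P-P')\Big\|.$$

The construction has three steps and a tolerance parameter $\eta\in(0,1]$.

**Step 1: A random encoder $\Pi$.** Use one of the following.

*Encoder A (nested labels).* Choose $n$ and $f$ as in (1), and put $\rho=\lceil\sigma_0^{-1/(n+1)}\rceil$. Draw $T$ and $U_0$ independently and uniformly from $[0,1]$. For $1\le k\le n$, the grid $T+\rho^{-k}\mathbb Z$ divides the line into half-open cells of level $k$. These partitions are nested. Give every cell an independent uniform label in $[0,1]$, and let $H_k(x)$ be the label of the level-$k$ cell containing $x$. Set
$$\Pi(x)=f\big(U_0,H_1(x),\dots,H_n(x)\big).$$
For $K=2$, an optimal $f$ sends the indicator of $\sum_kH_k(x)>n/2$.

*Encoder B (frequency bands).* Let $K=2^b$ and $b_*=\min\{b,\lfloor J\rfloor\}$. Divide $[1/2,1/\sigma_0]$ into $b_*$ intervals, called bands, each of measure $q=(J+1)\ln2/b_*$ under $d\omega/\omega$. For each band $B$, define the unit vector
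$$\phi_B(x)=\big(q^{-1/2}e^{\mathrm i\omega x}\big)_{\omega\in B}\in L^2(B,d\omega/\omega),$$
regarding this space as a real Hilbert space. Send one bit $\chi_B(x)$ for each band, where $\chi_B$ is given by Lemma 2.

For either encoder, write
$$\bar D(a,a')=\mathbb E\,\mathrm{TV}\Big(\int\Pi\,dP_a,\int\Pi\,dP_{a'}\Big).$$

**Step 2: Fixing the encoders.** Put $\delta=\eta/8$. Let $\mathcal N$ be the set of points of $\Theta$ of the form $(j\delta\sigma_0,\ \sigma_0+l\delta\sigma_0)$ with integers $j,l\ge0$. Fix $m$ realizations of $\Pi$ for which $D\ge\bar D-\delta$ on $\mathcal N\times\mathcal N$. No shared randomness is used afterwards.

**Step 3: Estimation.** For $u,u'\in\mathcal N$, let $F_{u,u'}$ be the fraction of machines whose posted symbol lies in $\{z:p_i(u)(z)>p_i(u')(z)\}$. Call $v\in\mathcal N$ *feasible* if every $F_{u,u'}$ is within $\varepsilon+2\delta$ of its expectation under $P_v$ without corruption. Select a feasible point $(\hat\theta,\hat\sigma)$ with the smallest second coordinate, and output $\hat\theta$. If no point is feasible, output $0$.

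Step 3 combines the minimum distance method of Yatracos (1985) with a selection rule in the spirit of Lepski (1991).

**Lemma 3.** *Suppose that a random encoder satisfies $\bar D(a,a')\ge2\varepsilon+\eta$ for all $a,a'\in\Theta$ with $|\theta-\theta'|>r\max\{\sigma,\sigma'\}$. If $m\ge C\eta^{-2}\log(1/(\eta\sigma_0))$, then Step 2 is possible and the resulting protocol has relative error $r$.*

**Theorem 3.** *(a) Fix $K\ge2$, $n\ge0$ and $\varepsilon<\varepsilon_n(K)$. There is $C$, depending only on $(K,n,\varepsilon)$, such that for $m\ge CJ$,*
$$R_{ind}\le C\,\sigma_0^{-1/(n+1)}.$$

*(b) There are universal constants $c_0,C>0$ such that, for $K=2^b$, $\varepsilon\le c_0$ and $m\ge C\varepsilon^{-2}\log(1/(\varepsilon\sigma_0))$,*
$$\log(1+R_{ind}^2)\le C\varepsilon^2\Big(1+\frac Jb\Big).$$

Theorems 2 and 3 match.

**Corollary 1.** *Fix $K\ge2$, $n\ge0$ and $\varepsilon\in(\varepsilon_{n+1}(K),\varepsilon_n(K))$. For all $m\ge C_{\varepsilon,K}J$,*
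$$R_{ind}\asymp\sigma_0^{-1/(n+1)},$$
*with constants depending only on $\varepsilon$ and $K$.*

**Corollary 2.** *Under the conditions of Theorem 3(b), $\log(1+R_{ind}^2)\asymp\varepsilon^2(1+J/b)$, with universal constants.*

**Remark 2.** By Theorem 1(c), the exponent $1/(n+1)$ in Corollary 1 is asymptotic to $12\varepsilon^2/(K\psi(1/K))^2$ as $\varepsilon\to0$. For one bit this equals $6\pi\varepsilon^2$.

**Remark 3.** In the regime of Corollary 2, the optimal error $O(\varepsilon\sigma)$ requires order $J$ bits per machine. For error $O(\sigma)$, order $1+\varepsilon^2J$ bits per machine are necessary and sufficient.

**Remark 4.** Lemma 5 below is a Gaussian-kernel form of the total variation inequality of Cai and Wei (2022). For $b\le J$, inequality (3) shows that Encoder B attains its order $\sqrt{b/J}$, in expectation, at all noise levels simultaneously. The square root in that inequality therefore cannot be improved.

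## 4. Robust Adaptation under Interactive Protocols

The sequential protocol is probabilistic bisection (Horstein, 1963), with the median of the queries as its output. Put
$$L=\ln(2\sqrt m/\sigma_0),\qquad\kappa=\sqrt{L/m}.$$

**Step 1: Bisection.** Start with the uniform density $\pi_0$ on $[-1,2]$. Machine $i$ computes the median $t_i$ of $\pi_{i-1}$ and sends $Z_i=\operatorname{sgn}(X_i-t_i)$. The posted bit defines the next density:
$$\pi_i(u)=\pi_{i-1}(u)\big(1+\kappa\tilde Z_i\operatorname{sgn}(u-t_i)\big).$$

**Step 2: Estimation.** Output a median of $t_1,\dots,t_m$.

**Theorem 4.** *Let $K=2$. If $2\varepsilon+4\kappa<1/2$, then*
$$\varepsilon/2\le R_{seq}\le\Phi^{-1}\big(\tfrac12+2\varepsilon+4\kappa\big).$$

In particular, $R_{seq}\asymp1$ for fixed $\varepsilon<1/4$ and $m\ge C_\varepsilon J$. Also, $R_{seq}\asymp\varepsilon$ for $\varepsilon\le1/24$ and $m\ge C\varepsilon^{-2}\log(1/(\varepsilon\sigma_0))$.

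**Remark 5.** If $\sigma$ is known, use one randomly shifted grid with cells of length $A\sigma$, and label the cells by fair bits. The argument for (2) below gives $\bar D\ge1/2-2/A$ whenever $|\theta-\theta'|\ge A\sigma$. Apply Lemma 3 with the second coordinate of the net fixed at $\sigma$. This gives bounded relative error for every fixed $\varepsilon<1/4$ and $m\ge C_\varepsilon J$.

**Table 1.** *Order of the minimax relative error with one bit per machine, for fixed $\varepsilon$ and $m\ge C_\varepsilon J$.*

| Corrupted fraction | Independent, $\sigma$ unknown | Independent, $\sigma$ known | Sequential, $\sigma$ unknown |
|---|---|---|---|
| $1/6<\varepsilon<1/4$ | $\sigma_0^{-1/2}$ | $1$ | $1$ |
| $13/96<\varepsilon<1/6$ | $\sigma_0^{-1/3}$ | $1$ | $1$ |
| $7/60<\varepsilon<13/96$ | $\sigma_0^{-1/4}$ | $1$ | $1$ |
| $\varepsilon_{n+1}(2)<\varepsilon<\varepsilon_n(2)$, $n\ge1$ | $\sigma_0^{-1/(n+1)}$ | $1$ | $1$ |

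## 5. Discussion

Corollary 1 does not determine the error at the critical fractions themselves, where it may depend more delicately on $m$. For $K\ge3$, the first bound in Theorem 1(a) is asymptotically exact, but we do not know whether it is an equality for every $n$. Corollary 2 concerns the regime in which corruption dominates sampling error, and we claim no matching upper bound for smaller $m$.

Our lower bounds use the adversary's knowledge of the encoders. They do not cover protocols with a random seed hidden from the adversary. It would also be interesting to know how many rounds of interaction are needed to keep the relative error bounded.

## 6. Proofs

### 6.1. Proof of Theorem 1

**Part (a).** Let $Y,Y'$ be bounded i.i.d. variables with distribution function $F$, and let $\zeta$ be an independent uniform variable on $[0,1]$. The randomized rank
$$V=2\big[F(Y-)+\zeta\,(F(Y)-F(Y-))\big]-1$$
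is uniform on $[-1,1]$, and $\mathbb E[V\mid Y]=\mathbb E[\operatorname{sgn}(Y-Y')\mid Y]$. Hence $\mathbb E|Y-Y'|=2\,\mathbb E[YV]$.

Apply this to the coordinate $Y=f_k(z)$, conditionally on $U_0,\dots,U_{k-1}$, with a fresh randomizer $\zeta_k$. The resulting rank $V_{k,z}$ is uniform and independent of $(U_0,\dots,U_{k-1},\zeta_1,\dots,\zeta_{k-1})$. Therefore $S^{z}=\sum_kV_{k,z}$ has the law of $S_n$ for every symbol $z$. Since $V_{k,z}$ is a function of $U_0,\dots,U_k,\zeta_k$,
$$g_k(f)=\sum_z\mathbb E[f_k(z)V_{k,z}]=\sum_z\mathbb E[f(z)V_{k,z}].$$
Summing over $k$ gives
$$\sum_{k=1}^ng_k(f)=\mathbb E\sum_zf(z)S^z\le\mathbb E\max_zS^z.$$
The first bound follows from $\max_zS^z\le\lambda+\sum_z(S^z-\lambda)_+$. For the second, $\mathbb Ee^{tS_n}=(\sinh t/t)^n\le e^{nt^2/6}$, so $\mathbb E\max_zS^z\le\sqrt{(2n/3)\ln K}$.

**Part (b).** The upper bound is (a) with $\lambda=0$. For the lower bound, write $S_n=\sum_{k=1}^n(2U_k-1)$ and identify $f$ with its first coordinate. Take $f=\mathbf 1\{S_n>0\}$. Then $f_k$ is nondecreasing in $U_k$. Writing $f_k'$ for its value with $U'$ in place of $U_k$, we obtain
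$$g_k(f)=\mathbb E\big[(f_k-f_k')\operatorname{sgn}(U_k-U')\big]=2\,\mathbb E\big[\mathbf 1\{S_n>0\}(2U_k-1)\big]=\frac{\mathbb E|S_n|}{n}.$$
The last equality uses exchangeability and symmetry.

Finally, $S_{n+1}/(n+1)$ is the average of its leave-one-out means. With positive probability these do not all have the same sign. The triangle inequality therefore gives strict monotonicity.

**Part (c).** Take $\lambda=\sqrt{n/3}\,\Phi^{-1}(1-1/K)$ in (a). The central limit theorem and uniform integrability give
$$\lambda+K\,\mathbb E(S_n-\lambda)_+\sim\sqrt{n/3}\,K\psi(1/K).$$
This proves the upper bound.

For the lower bound, we use the following standard properties of $\psi$. It is concave, vanishes at $0$, and satisfies
$$\psi(p)=\psi(1-p),\qquad\psi''=-1/\psi,\qquad\psi(p)\le p\sqrt{2\ln(1/p)}.$$
For $p\in\mathcal S_K$, symmetry and subadditivity give $\psi(p_z)\le\sum_{y\ne z}\psi(p_y)$. The numbers $\psi(p_z)$ are thus the side lengths of a closed, possibly degenerate, polygon. Choose unit vectors $e_z(p)\in\mathbb R^3$, measurably in $p$, with $\sum_z\psi(p_z)e_z(p)=0$.

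Let $W_k$ be uniform on the unit sphere of $\mathbb R^3$, generated from $U_k$. By Archimedes' theorem, each $\langle e_z,W_k\rangle$ is uniform on $[-1,1]$. This lets us couple uniform increments so that they sum to zero, an instance of joint mixability (Wang and Wang, 2016).

Fix $\eta\in(0,1)$ and $\delta\in(0,1/K)$. Put $N=(1+\eta)n$ and $\alpha_k=(N-k+1)^{-1/2}\le(\eta n)^{-1/2}$. Start from the uniform vector $M_0$. On the event $E_k=\{\min_zM_{k-1}(z)\ge\delta\}$, set
$$M_k(z)=M_{k-1}(z)+\sqrt3\,\alpha_k\,\psi(M_{k-1}(z))\,\langle e_z(M_{k-1}),W_k\rangle.$$
Off $E_k$, set $M_k=M_{k-1}$. For large $n$, each coordinate moves by at most $\delta/2$, so $M$ is a martingale in $\mathcal S_K$.

Let $f=M_n$ and $\Psi(p)=\sum_z\psi(p_z)$. Two independent uniform variables on $[-1,1]$ have mean distance $2/3$, and $\Psi$ is largest at $M_0$. Hence
$$g_k(f)=\frac{\alpha_k}{\sqrt3}\,\mathbb E[\Psi(M_{k-1});E_k]\ge\frac{\alpha_k}{\sqrt3}\Big(\mathbb E\Psi(M_{k-1})-\Psi(M_0)\,\mathbb P(E_k^c)\Big).$$

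Taylor's formula and $\psi''=-1/\psi$ give
$$\mathbb E\Psi(M_k)\ge(1-\alpha_k^2/2-C_\delta\alpha_k^3)\,\mathbb E\Psi(M_{k-1}).$$
We have $1-\alpha_k^2/2\ge\sqrt{(N-k)/(N-k+1)}$ and $\sum_k\alpha_k^3\to0$. The product therefore telescopes to give, uniformly in $k$,
$$\alpha_k\,\mathbb E\Psi(M_{k-1})\ge(1-o(1))\,\Psi(M_0)/\sqrt N.$$

To bound $\mathbb P(E_k^c)$, let $\Gamma(p)=\sum_z\ln(1/p_z)$. Use $-\ln(1+u)\le-u+u^2$ for $|u|\le1/2$, together with $\psi(p)^2/p^2\le2\ln(1/p)$. This gives $\mathbb E\Gamma(M_k)\le(1+2\alpha_k^2)\,\mathbb E\Gamma(M_{k-1})$. By Markov's inequality,
$$\mathbb P(E_k^c)\le\frac{e^{2/\eta}K\ln K}{\ln(1/\delta)}.$$
Consequently,
$$\liminf_n2\sqrt n\,\varepsilon_n(K)\ge\frac{K\psi(1/K)}{\sqrt3}\left(\frac1{\sqrt{1+\eta}}-\frac{e^{2/\eta}K\ln K}{\sqrt\eta\,\ln(1/\delta)}\right).$$
Let $\delta\to0$ and then $\eta\to0$. ∎

### 6.2. Proof of Theorem 2

Fix an independent protocol. Given $s_0>\dots>s_n>0$ and a starting point $\theta_0$, define
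$$\theta_k=\theta_{k-1}+\tau_k\xi_k,\qquad\tau_k^2=s_{k-1}^2-s_k^2,$$
where the $\xi_k$ are independent standard normal variables. Let $I$ be an independent uniform index in $\{1,\dots,m\}$. By the semigroup property of Gaussian convolution,
$$M_k=p_I(\theta_k,s_k)$$
is a martingale. We use it in two ways.

**Lemma 4.** *Let $0<\eta\le1/8$, and suppose that $\rho=(\eta/\sigma_0)^{1/n}\ge2$. There are $a=(\theta,\sigma)$ and $a'=(\theta',\sigma)$ in $\Theta$ with*
$$|\theta-\theta'|\ge\eta\rho\sigma,\qquad D(a,a')\le\frac{2\varepsilon_n(K)}{1-2\eta}.$$

*Proof.* Take $\theta_0=1/2$ and $s_k=\eta\rho^{-k}$, so that $s_n=\sigma_0$. Generate $I$ from $U_0$ and $\xi_k$ from $U_k$, and take $f=M_n$ in (1). For some $k$,
$$\mathbb E\,D\big((\theta_k,s_k),(\theta_k',s_k)\big)=g_k(f)\le2\varepsilon_n(K),$$
where $\theta_k'$ is obtained by resampling $\xi_k$.

By Chebyshev's inequality, each of $\theta_k,\theta_k'$ leaves $[0,1]$ with probability at most $4\eta^2$. Their difference is normal with variance $2\tau_k^2\ge s_{k-1}^2$, so $\mathbb P(|\theta_k-\theta_k'|<\eta s_{k-1})\le\eta$. With probability at least $1-2\eta$, both points therefore lie in $[0,1]$ and are at least $\eta\rho s_k$ apart. Conditioning on this event produces the required pair. ∎

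**Lemma 5.** *Let $K=2^b$. There is $\sigma\in[\sigma_0,1]$ such that*
$$\int_0^1\frac1{2m}\sum_{i=1}^m\|\partial_\theta p_i(\theta,\sigma)\|_1\,d\theta\le\frac3\sigma\sqrt{\frac bJ}.$$

*Proof.* Take an independent $\theta_0\sim N(1/2,1)$, and let $s_k=2^{-k}$ and $n=\lfloor J\rfloor+1$. Gaussian integration by parts gives
$$\tau_k\,\partial_\theta p_I(\theta_{k-1},s_{k-1})=\mathbb E[\xi_kM_n\mid I,\theta_0,\dots,\theta_{k-1}].$$
Let $\beta_{k,z}\in\{\pm1\}$ be the sign of the $z$-th coordinate of this vector. These signs are predictable, so $G_z=\sum_k\beta_{k,z}\xi_k$ has law $N(0,n)$. It follows that
$$\sum_k\tau_k\,\mathbb E\|\partial_\theta p_I(\theta_{k-1},s_{k-1})\|_1=\mathbb E\sum_zM_n(z)G_z\le\mathbb E\max_zG_z\le\sqrt{2n\ln K}.$$
Some term on the left is at most $\sqrt{2b\ln2/J}$. For that $k$, put $\sigma=s_{k-1}\in[\sigma_0,1]$, so that $\tau_k=\sqrt3\,\sigma/2$. The variable $\theta_{k-1}$ is normal with mean $1/2$ and variance in $[1,2]$, so its density exceeds $1/4$ on $[0,1]$. The claim follows because $4\sqrt{2\ln2/3}<3$. ∎

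**Part (a).** Choose $\eta\le1/8$ such that $\varepsilon'=\varepsilon_n(K)/(1-2\eta)<\varepsilon$, and let $m\ge(\varepsilon-\varepsilon')^{-2}$. Put $\rho=(\eta/\sigma_0)^{1/n}$. If $\rho\ge2$, Lemmas 4 and 1 give
$$R_{ind}\ge\eta\rho/2\ge\eta^2\sigma_0^{-1/n}/2.$$
Otherwise $\sigma_0^{-1/n}\le2/\eta$, and the bound $R_{ind}\ge\varepsilon/2$ suffices.

**Part (b).** Put $x=\varepsilon^2J/b$.

Suppose first that $x\le100$, and set $\lambda=\sqrt x/12\le1$. Take $\sigma$ from Lemma 5. The interval $[0,1]$ contains at least $1/(2\lambda\sigma)$ intervals of length $\lambda\sigma$ with disjoint interiors. The endpoints of one of them therefore satisfy $D\le6\lambda\sqrt{b/J}=\varepsilon/2$. Lemma 1 gives $R_{ind}\ge\max\{\sqrt x/24,\varepsilon/2\}$. This proves the claim, since $\varepsilon^2+x$ is bounded.

Now suppose that $x>100$. Take $\eta=1/8$ and $n=\lceil4b/\varepsilon^2\rceil\le5b/\varepsilon^2$ in Lemma 4. Then $\log\rho=(J-3)/n\ge x/10$. By Theorem 1(a), the resulting pair satisfies
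$$D\le\frac83\sqrt{\frac{b\ln2}{6n}}\le\frac\varepsilon2.$$
Lemma 1 gives $R_{ind}\ge\rho/16\ge2^{x/20}$, which proves the claim. ∎

### 6.3. Proof of Theorem 3

For $a,a'\in\Theta$, write $\Delta=|\theta-\theta'|$ and $s=\max\{\sigma,\sigma'\}$.

**Part (a).** For $n=0$, output $1/2$. For $n\ge1$, choose $f$ with $g=\min_kg_k(f)>2\varepsilon$, and use Encoder A. We claim that
$$\bar D(a,a')\ge g-\frac{2\rho s}{\Delta}\qquad\text{whenever }\Delta\ge\rho s.\tag{2}$$

Let $k\ge1$ be the least integer with $\rho^{-k}\le\Delta$. Then $\rho^{-k}\ge\Delta/\rho$. Also $k\le n$, because $\Delta\ge\rho\sigma_0\ge\rho^{-n}$. The two means lie in different cells of level $k$.

Condition on $T$, and let $j\le k$ be the first level that separates the two means. Averaging $\Pi(x)$ over all labels of levels greater than $j$ gives
$$\Pi^{(j)}(x)=f_j\big(U_0,H_1(x),\dots,H_j(x)\big).$$
By Jensen's inequality, this averaging cannot increase the expected total variation distance.

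The two means share their first $j-1$ labels and have independent labels at level $j$. Therefore
$$\mathbb E\big[\mathrm{TV}(\Pi^{(j)}(\theta),\Pi^{(j)}(\theta'))\mid T\big]=g_j(f)\ge g.$$
The function $\Pi^{(j)}$ is constant on cells of level $k$. Hence the distance from $\int\Pi^{(j)}dP_a$ to $\Pi^{(j)}(\theta)$ is at most the probability that $X\sim P_a$ leaves the level-$k$ cell of $\theta$. Averaged over $T$, this probability is at most $\rho^k\,\mathbb E|X-\theta|\le\rho s/\Delta$. The same bound holds for $a'$, and the triangle inequality proves (2).

Now apply Lemma 3 with $\eta=(g-2\varepsilon)/2$ and $r=2\rho/\eta$. Since $\rho\le2\sigma_0^{-1/(n+1)}$, part (a) follows.

**Part (b).** Use Encoder B, and note that $\ln2\le q\le C(1+J/b)$. Put $v=\Delta/s$. We claim that
$$\bar D(a,a')\ge c_1\min\Big\{1,\sqrt{\ln(1+v^2)/q}\Big\}\tag{3}$$
for a universal constant $c_1>0$.

For $0<\omega\le1/s$, the characteristic functions of $P_a$ and $P_{a'}$ have moduli at least $e^{-1/2}$, and their arguments differ by $\pm\omega\Delta$. Their distance is thus at least $e^{-1/2}|\sin\omega\Delta|$. Retaining only the bit of band $B$ and applying Lemma 2, we obtain
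$$\bar D(a,a')\ge\frac1{4\sqrt{eq}}\left(\int_{B\cap(0,1/s]}\sin^2(\omega\Delta)\,\frac{d\omega}\omega\right)^{1/2}.\tag{4}$$

The interval $A=[1/(2\max\{s,\Delta\}),\,1/s]$ lies in $[1/2,1/\sigma_0]$. Its measure under $d\omega/\omega$ is $\ell=\ln(2\max\{1,v\})$. Either $A$ contains a band or it is covered by two bands. Hence some $A\cap B$ is an interval of measure at least $\frac12\min\{q,\ell\}\ge\frac12\ln2$. Use this band in (4).

If $v\le1$, then $\sin(\omega\Delta)\ge v/\pi$ on $A$, so the integral is at least $cv^2$.

If $v>1$, then $\omega\Delta\ge1/2$ on $A$. The function
$$u\mapsto\int_u^{\sqrt2u}\sin^2y\,\frac{dy}{y}$$
is continuous and positive on $[1/2,\infty)$, with a positive limit at infinity. It is therefore bounded below by a positive constant. Packing $A\cap B$ with intervals of endpoint ratio $\sqrt2$ shows that the integral in (4) is at least $c\min\{q,\ln(2v)\}$.

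The two cases prove (3). For $\varepsilon\le c_1/3$, apply Lemma 3 with $\eta=\varepsilon$ and with $r$ defined by $\ln(1+r^2)=9\varepsilon^2q/c_1^2$. ∎

### 6.4. Proof of Theorem 4

The lower bound is part of Lemma 1. For the upper bound, note that each $\pi_i$ is a probability density, because $t_i$ is the median of $\pi_{i-1}$. Put $h=\sigma_0/\sqrt m$ and
$$w_i=\frac1{2h}\int_{\theta-h}^{\theta+h}\operatorname{sgn}(u-t_i)\,du=\operatorname{sgn}(\theta-t_i)\min\{1,|\theta-t_i|/h\}.$$
The inequality $\ln(1+y)\ge y-y^2$ for $|y|\le1/2$ and Jensen's inequality give
$$\kappa\sum_i\tilde Z_iw_i-m\kappa^2\le\frac1{2h}\int_{\theta-h}^{\theta+h}\ln\frac{\pi_m(u)}{\pi_0(u)}\,du\le\ln\frac3{2h}\le L.$$
Since $L=m\kappa^2$ and at most $\varepsilon m$ bits are altered,
$$\frac1m\sum_iZ_iw_i\le2\varepsilon+2\kappa.$$

The observation $X_i$ is independent of the past, which determines $t_i$ and $w_i$. The conditional mean of $Z_iw_i$ is therefore
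$$\mu_i=\big(2\Phi(|\theta-t_i|/\sigma)-1\big)\min\{1,|\theta-t_i|/h\}\ge0.$$
By the Azuma–Hoeffding inequality, $m^{-1}\sum_i\mu_i\le2\varepsilon+4\kappa$ outside an event of probability at most $e^{-2L}\le1/16$.

Let $d=|\hat\theta-\theta|$. At least half of the queries satisfy $|t_i-\theta|\ge d$. If $d\ge h$, it follows that $\Phi(d/\sigma)-\frac12\le2\varepsilon+4\kappa$. If $d<h$, the same inequality holds because $d/\sigma\le m^{-1/2}\le\kappa$. ∎

### 6.5. Proof of Lemma 1

Under either parameter, the adversary uses a maximal coupling to change the law of $Z_i$ to $(p_i(a)+p_i(a'))/2$, independently for each $i$. It stops if its budget is exhausted.

The number of intended changes has mean $mD(a,a')/2$ and variance at most $m/4$. It exceeds $\varepsilon m$ with probability at most $1/4$. This follows from Markov's inequality when $D\le\varepsilon/2$, and from Chebyshev's inequality when $D\le2\varepsilon-2/\sqrt m$. Both laws of the posted transcripts are thus within total variation $1/4$ of one common law $Q$.

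Suppose that the relative error is $r<|\theta-\theta'|/(2\sigma)$. Then the events $\{|\hat\theta-\theta|\le r\sigma\}$ and $\{|\hat\theta-\theta'|\le r\sigma\}$ are disjoint, yet each has probability at least $0.65$ under $Q$. This is a contradiction.

For the last assertion, take $|\theta-\theta'|=\varepsilon\sigma$, so that $\mathrm{TV}(P_a,P_{a'})\le\varepsilon/2$. Apply the same coupling to the observations. Whenever an observation is replaced, post a transcript generated from the replacement. The preceding argument then applies to either class of protocols. ∎

### 6.6. Proof of Lemma 2

We recall Krivine's construction. Let $\gamma=\ln(1+\sqrt2)$, so that $\sinh\gamma=1$. For a unit vector $u$, define
$$T_\pm(u)=\bigoplus_{k\ge0}(\pm1)^k\sqrt{\frac{\gamma^{2k+1}}{(2k+1)!}}\;u^{\otimes(2k+1)}.$$
These are unit vectors, and $\langle T_+(u'),T_-(u)\rangle=\sin(\gamma\langle u',u\rangle)$.

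Let $\mathcal W$ be an isonormal Gaussian process on the direct sum. Put $\chi(x)=\operatorname{sgn}\mathcal W(T_+(\phi(x)))$, using a measurable version of the process and assigning the value $1$ at zeros. Since $\gamma<\pi/2$, the arcsine formula for Gaussian signs gives
$$\mathbb E\big[\chi(x)\operatorname{sgn}\mathcal W(T_-(u))\big]=\frac{2\gamma}\pi\langle\phi(x),u\rangle.$$
Integrate against $P-P'$, take the supremum over unit vectors $u$, and use $2\gamma/\pi>1/2$. ∎

### 6.7. Proof of Lemma 3

We have $|\mathcal N|\le(2/(\delta\sigma_0))^2$. The assumption on $m$ therefore ensures that
$$2|\mathcal N|^2e^{-2m\delta^2}\le0.1.$$
By Hoeffding's inequality, $m$ independent copies of $\Pi$ satisfy the requirement of Step 2 with positive probability. Fix such a realization.

Let $a^*=(\theta^*,\sigma^*)\in\mathcal N$ be obtained by rounding both coordinates of the true parameter $a$ down. Each parameter derivative of the normal density has $L^1$ norm at most $1/\sigma_0$. Hence $\mathrm{TV}(P_a,P_{a^*})\le\delta$.

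By Hoeffding's inequality again, with probability at least $0.9$ all the uncorrupted statistics $F_{u,u'}$ are within $\delta$ of their expectations under $P_a$. Corruption changes each of them by at most $\varepsilon$. On this event $a^*$ is feasible, so the selected point $\hat a=(\hat\theta,\hat\sigma)$ satisfies $\hat\sigma\le\sigma^*\le\sigma$.

The expectations of $F_{\hat a,a^*}$ under $P_{\hat a}$ and $P_{a^*}$ differ by exactly $D(\hat a,a^*)$. Both points are feasible, so $D(\hat a,a^*)\le2\varepsilon+4\delta$. Therefore
$$\bar D(\hat a,a)\le\bar D(\hat a,a^*)+\delta\le2\varepsilon+6\delta<2\varepsilon+\eta.$$
The hypothesis now gives $|\hat\theta-\theta|\le r\max\{\hat\sigma,\sigma\}=r\sigma$. ∎
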